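# Sharp conditions on the parameters of the MAOR iterative method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modulus-based accelerated over-relaxation (**MAOR**) method for horizontal linear complementarity problems with $H_+$-matrices, under the sign and domination hypotheses of Mezzadri and Galligani. We find a necessary and sufficient condition on the four parameters for convergence on all such problems with Jacobi spectral radius below a given $\rho$. For $\rho<1$ we also find the exact worst-case convergence factor throughout that region. For symmetrizable problems with $\Omega=D_AD_B^{-1}$, the modulus-based SOR method admits more over-relaxation. If $\rho\le2\sqrt2-2$, the exact condition is $1/\alpha_A+1/\alpha_B\ge1+\rho/2$. For every $\rho\le1$, the condition $1/\alpha_A+1/\alpha_B\ge1+\rho/\sqrt3$ is sufficient.

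**Keywords:** Horizontal linear complementarity problems; Modulus-based accelerated over-relaxation method; Exact convergence domain; Convergence factor.

**AMS subject classifications:** 65F10, 90C33

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem asks for $z,w\in\mathbb R^n$ with
$$Az-Bw=q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0.\tag{1}$$
The case $B=I$ is the linear complementarity problem (LCP). Such problems model contact, lubrication and equilibrium phenomena [1].

Bai [2] introduced modulus-based splitting methods for the LCP. Cvetković, Hadjidimos and Kostić [3] later widened the sufficient parameter intervals of the MAOR version. Mezzadri and Galligani [4] extended these methods to (1), and Zheng and Vong [5] weakened their convergence hypotheses. From these theorems Wang [6] derived ranges for the four MAOR parameters. He observed that the ranges are not necessary, and that experimentally optimal parameters can lie outside them.

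We replace the main theorem of [6] by a necessary and sufficient condition under the same matrix hypotheses, and we compute the worst-case convergence factor. We then show that symmetry allows the method to go beyond this condition. Together, the results prove convergence for all six optimal parameter pairs reported in [6].

Instead of estimating a single step by comparison matrices, we estimate the whole error sequence in $\ell^2$. The tools come from control theory: inequalities of Popov and Zames–Falb type [7, 8], and the continuation argument of Megretski and Rantzer [9]. Lessard, Recht and Packard [10] applied such tools to optimization algorithms. Seeking an exact domain over a class of $H$-matrices, and testing it on long cycles, follows Neumaier and Varga's work on linear SSOR [11].

Section 2 describes the method and proves three lemmas. Section 3 contains the main results, Section 4 applies them to the test problems of [6], and Section 5 concludes.

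## 2 The MAOR iterative method

Write $A=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular, and write $B$ in the same way. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and
$$\rho_A:=\rho\big(D_A^{-1}|L_A+U_A|\big)<1.$$

Let $\Omega=\operatorname{diag}(\omega_j)$ have positive diagonal, let $\gamma>0$, and put $C=B\Omega$. With $z=(|x|+x)/\gamma$ and $w=\Omega(|x|-x)/\gamma$, problem (1) becomes $A(x+|x|)+C(x-|x|)=\gamma q$.

**Algorithm 2.1** (MAOR [4]). *Choose $\alpha_A,\alpha_B>0$, $\beta_A,\beta_B\ge0$ and $x^0\in\mathbb R^n$. For $k\ge0$, solve*
$$M(x^{k+1}-x^k)+A(x^k+|x^k|)+C(x^k-|x^k|)=\gamma q,\tag{2}$$
*where*
$$M=\frac{D_A-\beta_AL_A}{\alpha_A}+\frac{D_B-\beta_BL_B}{\alpha_B}\,\Omega .$$

The choice $\beta_A=\alpha_A$, $\beta_B=\alpha_B$ gives the **MSOR** method. We say that the method *converges* if $x^k$ tends to the solution for every $q$ and every $x^0$.

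Call $(A,B,\Omega)$ *admissible* if $A$ is an $H_+$-matrix and
$$c_{jj}=t_ja_{jj}\ \text{ with } t_j\ge1,\qquad c_{ij}=\theta_{ij}a_{ij}\ \text{ with } 0\le\theta_{ij}\le1\quad(i\ne j).$$
Then $B$ is also an $H_+$-matrix, and these are exactly the matrix hypotheses of the following result.

**Theorem 2.1** ([6, Theorem 3.1]). *For an admissible triple, MAOR converges if $\beta_B\le\alpha_B\le1$ and either*
$$\beta_A\le\alpha_A<\frac2{1+\rho_A}\qquad\text{or}\qquad 2\rho_A\beta_A<\alpha_A<\beta_A<2-2\rho_A\beta_A .$$

Problem (1) has a unique solution for every $q$ if all matrices formed by taking each column from $A$ or from $B$ have positive determinant [12]. For admissible triples these matrices are $H_+$-matrices, so there is a unique solution $x^*$.

Throughout, put
$$\mu_A=\frac{\beta_A}{\alpha_A},\qquad \mu_B=\frac{\beta_B}{\alpha_B},\qquad m(t)=\frac1{\alpha_A}+\frac t{\alpha_B},\qquad K=\max\{1,\ \mu_A,\ \mu_A+\mu_B-1\}.$$

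For a sequence $e=(e^k)$, let $e^+=(e^{k+1})$, $\bar e=(e^++e)/2$ and $\dot e=(e^+-e)/2$. In $\ell^2(\mathbb Z)$ we have
$$\langle\bar e,\dot e\rangle=0,\qquad \|e\|^2=\|\bar e\|^2+\|\dot e\|^2.$$
A function $\varphi:\mathbb R\to\mathbb R$ *has slopes in* an interval if $\varphi(0)=0$ and all its difference quotients lie in that interval.

Iteration (2) is invariant under positive diagonal row and column scalings, so we may assume $a_{ii}=1$. Put
$$e^k=x^k-x^*,\qquad \zeta_j(\xi)=\max\{x_j^*+\xi,0\}-\max\{x_j^*,0\}.$$
The function $\zeta_j$ has slopes in $[0,1]$, and (2) becomes
$$f_i+\sum_{j\ne i}a_{ij}g_{ij}=0,\qquad
\begin{aligned}f_i&=m(t_i)\dot e_i+\zeta_i(e_i)+t_i\big(e_i-\zeta_i(e_i)\big),\\ g_{ij}&=\mu_{ij}\dot e_j+\zeta_j(e_j)+\theta_{ij}\big(e_j-\zeta_j(e_j)\big).\end{aligned}\tag{3}$$
Here $\mu_{ij}=\mu_A+\theta_{ij}\mu_B$ for $i>j$, and $\mu_{ij}=0$ for $i<j$.

The first lemma is the continuation argument of [9], in the form we need.

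**Lemma 2.1.** *Let $f_i=m_i\dot e_i+F_i(e_i)$ and $g_{ij}=\mu_{ij}\dot e_j+G_{ij}(e_j)$. Assume that $F_i$ has slopes in a compact subinterval of $(0,m_i)$, that $G_{ij}$ has bounded slopes, and that $\mu_{ij}=0$ for $i<j$. Put*
$$\Phi_\sigma(e)_i=f_i+\sigma\sum_{j\ne i}a_{ij}g_{ij}.$$
*Suppose there is a constant $c$ with $\|e\|\le c\|\Phi_\sigma(e)\|$ for all $e\in\ell^2(\mathbb Z)^n$ and all $\sigma\in[0,1]$. Then every sequence $(e^k)_{k\ge0}$ with $\Phi_1(e)^k=0$ for $k\ge0$ is square summable.*

**Proof:** Consider sequences vanishing for $k<0$. The equation $\Phi_\sigma(e)^k=v^k$ determines $e^{k+1}$ from $e^k$ and $v^k$ by a triangular solve. Call $\sigma$ *good* if $\Phi_\sigma(e)\in\ell^2$ implies $e\in\ell^2$. The value $0$ is good, because $\xi\mapsto\xi-2F_i(\xi)/m_i$ is a contraction fixing $0$.

Let $\sigma$ be good, and let $\|\cdot\|_N$ denote the norm restricted to $k\le N$. Replacing $v^k$ by $0$ for $k>N$ leaves $e^0,\dots,e^{N+1}$ unchanged. Hence $\|e\|_{N+1}\le c\|\Phi_\sigma(e)\|_N$ for every $e$. It follows that
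$$\|e\|_{N+1}\le c\|\Phi_{\sigma'}(e)\|_N+cc'|\sigma-\sigma'|\,\|e\|_{N+1},$$
with $c'$ independent of $\sigma,\sigma',N$ and $e$. So $\sigma'$ is good whenever $cc'|\sigma-\sigma'|\le1/2$, and finitely many such steps reach $1$.

Finally, extend the given sequence by zero. Then $\Phi_1(e)$ is supported at $k=-1$, so $e\in\ell^2$. ■

**Lemma 2.2.** *Let $0<d\le\delta$, $\mu\ge0$ and $e\in\ell^2(\mathbb Z)$. Put $N=\|d\bar e+\delta\dot e\|$.*

*(1) If $F$ has slopes in $[d,m-\delta]$, then $\|m\dot e+F(e)\|\ge N\ge d\|e\|$.*

*(2) If $G$ has slopes in $[-d,d]\cap[\mu-\delta,\infty)$, then $\|\mu\dot e+G(e)\|\le N$.*

**Proof:** Note that $N^2=d^2\|\bar e\|^2+\delta^2\|\dot e\|^2$. Let $\varphi$ have slopes in $[a,b]$. Then $\int_e^{e^+}\varphi-2\dot e\varphi(e)$ lies between $2a\dot e^2$ and $2b\dot e^2$. The integrals telescope when summed over $k$, so
$$-b\|\dot e\|^2\le\langle\dot e,\varphi(e)\rangle\le-a\|\dot e\|^2.\tag{4}$$

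(1) Put $D=m-d-\delta$ and $\varphi(\xi)=F(\xi)-d\xi$, which has slopes in $[0,D]$. Then
$$m\dot e+F(e)=(d\bar e+\delta\dot e)+u,\qquad u=D\dot e+\varphi(e).$$
By (4), $\langle u,\dot e\rangle\ge0$. Termwise we have $\varphi(e)e^+\ge D\min\{0,ee^+\}\ge-D\dot e^2$. Therefore
$$\langle u,e^+\rangle=D\|\dot e\|^2+\langle\varphi(e),e^+\rangle\ge0.$$
Since $d\bar e+\delta\dot e=de^++(\delta-d)\dot e$, adding $u$ cannot decrease its norm.

(2) If $\mu\le\delta-d$, then (4) gives
$$\|\mu\dot e+G(e)\|^2\le(\mu^2+2\mu d)\|\dot e\|^2+d^2\|e\|^2=d^2\|\bar e\|^2+(\mu+d)^2\|\dot e\|^2\le N^2.$$
Otherwise $\mu=\delta-d+2d\vartheta$ with $0<\vartheta\le1$. The function $G_1(\xi)=G(\xi)-\vartheta d\xi$ has slopes in $[-(1-\vartheta)d,(1-\vartheta)d]$, and
$$\mu\dot e+G(e)=\vartheta(d\bar e+\delta\dot e)+\big[(1-\vartheta)(\delta-d)\dot e+G_1(e)\big].$$
By the preceding computation, the bracket has norm at most $(1-\vartheta)N$. ■

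**Lemma 2.3.** *Let $\zeta$ have slopes in $[0,1]$, let $e\in\ell^2(\mathbb Z)$, and put*
$$f=m\dot e+d_+\zeta(e)+d_-(e-\zeta(e)),\qquad g=\mu\dot e+s_+\zeta(e)+s_-(e-\zeta(e)).$$
*Assume that*
$$\mu\ge0,\quad 0<d_+\le d_-<m,\quad s_-\le s_+,\quad |s_\pm|\le d_\pm,\quad \max\{s_+,\mu-s_-\}\le m-d_-.\tag{5}$$
*Then $\|f\|\ge\min\{d_+,m-d_-\}\|e\|$. Moreover, $\|g\|\le\|f\|$ in each of the following cases:*

*(a) $s_-\ge-d_+$;*

*(b) $\zeta(\xi)$ is one of the functions $\xi$, $0$, $\max\{\xi,0\}$.*

**Proof:** The lower bound and case (a) follow from Lemma 2.2 with $\delta=m-d_-$ and $d=\min\{d_+,\delta\}$. If $\zeta$ is linear, only one of the pairs $(d_\pm,s_\pm)$ occurs in $f$ and $g$. Setting both pairs equal to it preserves (5) and reduces to (a).

There remains the case $\zeta(\xi)=\max\{\xi,0\}$ with $s_-<-d_+$. Here
$$m>\mu+d_++d_-,\qquad s_++s_-<0.\tag{6}$$
Put $h=m/2$, $c=\mu/2$, and
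$$P_\pm=h^2-c^2+(h-d_\pm)^2-(c-s_\pm)^2,\qquad Q_\pm=h(h-d_\pm)-c(c-s_\pm).$$
Then
$$\|f\|^2-\|g\|^2=\sum_k\big(P_\pm(e^k)^2-2Q_\pm e^ke^{k+1}\big),$$
where the subscript is the sign of $e^k$, with zero counted as positive. We have
$$P_\pm-2Q_\pm=d_\pm^2-s_\pm^2\ge0,\qquad u_\pm:=P_\pm+2Q_\pm=(m-d_\pm)^2-(\mu-s_\pm)^2.$$
By (5), $u_-\ge0$. By (6),
$$\begin{aligned}u_+-u_-&=(d_--d_+)(2m-d_+-d_-)+(s_+-s_-)(2\mu-s_+-s_-)\\&\ge m(d_--d_+)+\mu(s_+-s_-)=2(Q_+-Q_-)\ge0.\end{aligned}$$
Thus $P_\pm\ge2|Q_\pm|$. Also $h>c+d_+$ by (6), so $Q_+\ge hc-c(c+d_+)\ge0$.

If $Q_-\ge0$, divide each square term equally between the steps $(k-1,k)$ and $(k,k+1)$. Every step then contributes a nonnegative amount.

If $Q_-<0$, then $P_+\ge u_+/2\ge|Q_-|$. Divide the squares of nonnegative entries as before, but assign the square of a negative entry $e^k$ wholly to the step $(k,k+1)$. A step from $\xi$ to $\xi'$ with signs $(+,+)$, $(+,-)$ or $(-,-)$ again contributes a nonnegative amount. A step with signs $(-,+)$ contributes
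$$P_-\xi^2+\tfrac12P_+\xi'^2-2|Q_-\xi\xi'|,$$
which is nonnegative because $P_-P_+/2\ge Q_-^2$. ■

## 3 Main Results

For $0<\rho\le1$ and a nonempty set $\mathcal T\subset[1,\infty)$, let $\mathcal C(\rho,\mathcal T)$ be the class of admissible triples, of any order, with $\rho_A<\rho$ and all $t_j\in\mathcal T$.

**Theorem 3.1.** *MAOR converges for every triple in $\mathcal C(\rho,\mathcal T)$ if and only if*
$$\rho\,\max\Big\{1,\ \frac{\beta_A}{\alpha_A},\ \frac{\beta_A}{\alpha_A}+\frac{\beta_B}{\alpha_B}-1\Big\}\le\frac1{\alpha_A}+\Big(\frac1{\alpha_B}-1\Big)t\qquad\text{for all }t\in\mathcal T.\tag{7}$$

**Proof:** Condition (7) reads $\rho K\le m(t)-t$.

*Sufficiency.* Let $e\in\ell^2(\mathbb Z)^n$. Apply Lemma 2.3(a) to $f_j$ and $\rho g_{ij}$ from (3), with
$$m=m(t_j),\quad \mu=\rho\mu_{ij},\quad d_+=1,\quad d_-=t_j,\quad s_+=\rho,\quad s_-=\rho\theta_{ij}.$$
Since $\max\{1,\mu_{ij}-\theta_{ij}\}\le K$, condition (7) implies (5). Hence $\rho\|g_{ij}\|\le\|f_j\|$. For $v=\Phi_\sigma(e)$ this gives
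$$\|f_i\|\le\|v_i\|+\rho^{-1}\sum_{j\ne i}|a_{ij}|\,\|f_j\|.\tag{8}$$
The matrix $I-\rho^{-1}|L_A+U_A|$ has a nonnegative inverse, because $\rho_A<\rho$. With the lower bound in Lemma 2.3, we obtain $\|e\|\le c\|v\|$ uniformly in $\sigma$. By Lemma 2.1, the error of (2) is square summable.

*Necessity.* Suppose that $\delta:=m(t)-t<\rho K$ for some $t\in\mathcal T$. Write $m=m(t)$ and take $\Omega=I$.

If $\delta\le0$, take $n=1$, $A=1$ and $B=t$. When $m\le1$, the choice $q=0$ gives $|x^{k+1}|\ge|x^k|$. When $1<m\le t$, the choice $\gamma q=2t-m-mt$ gives the two-cycle $\{t-m,\,1-m\}$.

Now let $\delta>0$. Any vector $x^*$ is the solution for a suitable $q$. If $x^*$ has no zero component, then near $x^*$
$$e^{k+1}=(I-2M^{-1}E)e^k,\tag{9}$$
where column $j$ of $E$ is taken from $A$ if $x_j^*>0$ and from $C$ if $x_j^*<0$. If $M-E$ is singular, a small null vector $v$ gives the two-cycle $x^*\pm v$.

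We use matrices with $D_A=I$ and $D_B=tI$, in which $A$ has $n$ nonzero off-diagonal entries, each of modulus $r$.

- A *forward cycle* has these entries on the subdiagonal and in the corner $(1,n)$.
- A *backward cycle* has them on the superdiagonal and in the corner $(n,1)$.

In both cases $\rho_A=r$, and the sign of the corner entry is free.

If $K>1$, choose $\theta\in\{0,1\}$ with $\mu_A+\theta\mu_B-\theta=K$. Take a forward cycle with $\theta_{j+1,j}=\theta$ and $\theta_{1n}=1$, and let $x^*<0$. For one sign of the corner entry,
$$\det(M-E)=\delta^n-K^{n-1}r^n.$$
This vanishes at $r=\delta K^{-1+1/n}$, which is less than $\rho$ for large $n$.

If $K=1$, then $\delta<\rho$. Take a backward cycle with $\theta_{j,j+1}=1$ and $\theta_{n1}=0$, and let $x_j^*<0$ for $j\ge2$. The corner of $M-E$ is $(\mu_A-1)a_{n1}$ or $\mu_Aa_{n1}$, according to the sign of $x_1^*$. Choose that sign so that the corner is nonzero. For one sign of $a_{n1}$,
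$$\det(M-E)=c_1\delta^{n-1}-c_2r^n,$$
with $c_1,c_2>0$ independent of $n$ and $r$. The positive root $r$ tends to $\delta<\rho$ as $n\to\infty$. ■

**Remark 3.1.** For a single admissible triple, Theorem 3.1 gives convergence whenever
$$\rho_AK<\min_j\big(m(t_j)-t_j\big).$$
The hypotheses of Theorem 2.1 imply $\rho_AK<1/\alpha_A\le m(t_j)-t_j$, so that theorem is a special case.

If all $\Omega\ge D_AD_B^{-1}$ are allowed, that is, $\mathcal T=[1,\infty)$, the exact domain is
$$\alpha_B\le1,\qquad \rho K\le\frac1{\alpha_A}+\frac1{\alpha_B}-1.$$
If $\Omega=D_AD_B^{-1}$, the restriction $\alpha_B\le1$ disappears.

For example, the parameters $\alpha_A=\alpha_B=\beta_B=1/2$, $\beta_A=3/2$ give convergence for every admissible triple. For these parameters, the $H$-splitting hypothesis on $A$ used in [4, 5, 6] would require $\rho\big(D_A^{-1}(5|L_A|+|U_A|)\big)<1$.

We next determine the speed of convergence. Let $R$ be the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all triples in $\mathcal C(\rho,\mathcal T)$, all $q$ and all $x^0$. Put
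$$\mathcal S(t)=\{(1,1,0),\ (t,1,0),\ (1,1,\mu_A),\ (t,0,\mu_A),\ (1,1,\mu_A+\mu_B),\ (t,1,\mu_A+\mu_B)\}.$$

**Theorem 3.2.** *If $\rho<1$ and (7) holds, then*
$$R=\sup_{t\in\mathcal T}\ \max_{(d,s,\mu)\in\mathcal S(t)}\ \max_{\varepsilon=\pm1}\left|1-\frac{2(d+\varepsilon\rho s)}{m(t)+\varepsilon\rho\mu}\right|.\tag{10}$$

**Proof:** Denote the right side by $\lambda$. For each element of $\mathcal S(t)$ we have $d>\rho s$ and $m(t)-d\ge\rho K\ge\rho|\mu-s|$. So the denominators are positive and $\lambda\le1$. The two signs for $(1,1,0)$ give different numbers, so $\lambda>0$.

*Upper bound.* Put $\eta=(1-\lambda)/2$. The definition of $\lambda$ gives, on $\mathcal S(t)$,
$$\rho|s-\mu\eta|\le d-m(t)\eta,\qquad \rho|\mu(1-\eta)-s|\le m(t)(1-\eta)-d.\tag{11}$$
These inequalities also hold for $(t,0,0)$, since they hold for $(t,1,0)$. By convexity, with $t=t_j$, they hold for $(1,1,\mu_{ij})$ and $(t_j,\theta_{ij},\mu_{ij})$.

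By Theorem 3.1, $e^k\to0$. After finitely many steps we may therefore replace $\zeta_j(\xi)$ in (3) by $\xi$ if $x_j^*>0$, and by $0$ if $x_j^*<0$. If $x_j^*=0$, then already $\zeta_j(\xi)=\max\{\xi,0\}$.

The resulting system is positively homogeneous. Hence $\lambda^{-k}e^k$ satisfies a system of the same form, in which $f_j$ and $\rho g_{ij}$ are as in Lemma 2.3 with
$$m=\lambda m(t_j),\qquad d_+=1-m(t_j)\eta,\qquad d_-=t_j-m(t_j)\eta,$$
$$\mu=\lambda\rho\mu_{ij},\qquad s_+=\rho(1-\mu_{ij}\eta),\qquad s_-=\rho(\theta_{ij}-\mu_{ij}\eta).$$
Since $\lambda+\eta=1-\eta$, (11) gives $|s_\pm|\le d_\pm$ and $\mu-s_-\le m-d_-$. Applied to $(1,1,0)$ and $(t_j,1,0)$, it gives $d_+\ge\rho$ and $m-d_-\ge\rho\ge s_+$. Thus (5) holds.

Lemma 2.3(b) now yields (8) for the scaled system. By Lemma 2.1, $\lambda^{-k}e^k$ is square summable. Therefore $R\le\lambda$.

*Lower bound.* Fix $t\in\mathcal T$, $(d,s,\mu)\in\mathcal S(t)$, $\varepsilon=\pm1$ and $0<r<\rho$. Put
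$$\lambda_0=1-\frac{2(d+\varepsilon rs)}{m(t)+\varepsilon r\mu}\in(-1,1).$$
Choose a cycle as in the preceding proof, with $\theta=1$ in the corner. Along the rest of the cycle, use:

- a backward cycle with $\theta=1$, for the first two elements of $\mathcal S(t)$;
- a forward cycle with $\theta=0$, for the third and fourth;
- a forward cycle with $\theta=1$, for the last two.

Take $x^*>0$ for the first, third and fifth elements, and $x^*<0$ for the others. The eigenvalues $\xi$ of (9) are the roots of
$$\det\big((\xi-1)M+2E\big)=\varphi(\xi)^n\pm\psi(\xi)^{n-1}\chi(\xi).$$
Here $\varphi(\xi)=m(t)(\xi-1)+2d$ and $\psi(\xi)=r\big(\mu(\xi-1)+2s\big)$. The function $\chi$ is affine and independent of $n$, with $\chi(1)=2r$. The sign is at our disposal.

The affine function $\varphi+\varepsilon\psi$ changes sign at $\lambda_0$. If $\varphi(\lambda_0)=0$, then $\lambda_0$ is an eigenvalue. Otherwise $\varphi^2-\psi^2$ changes sign at $\lambda_0$. Pick two points, one on each side of $\lambda_0$ and arbitrarily close to it, at which $\chi\ne0$. For large $n$, the function $|\varphi|^n-|\psi|^{n-1}|\chi|$ has opposite signs at these points, so it vanishes between them.

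We thus obtain real eigenvalues $\xi\in(-1,1)$ arbitrarily close to $\lambda_0$. For a small eigenvector $v$, the sequence $x^*+\xi^kv$ is an orbit of (2). Hence $R\ge|\lambda_0|$, and letting $r\uparrow\rho$ gives $R\ge\lambda$. ■

For MSOR with $\Omega=D_AD_B^{-1}$, condition (7) becomes $\nu\ge\rho$, where
$$\nu=\frac1{\alpha_A}+\frac1{\alpha_B}-1.$$
As $\rho\to1$, this leaves no room to over-relax beyond the modulus-based Gauss–Seidel value $\nu=1$. Symmetry removes this obstruction. Call a triple *symmetrizable* if $SA$ and $SB\Omega$ are symmetric for some positive diagonal matrix $S$.

**Theorem 3.3.** *Consider MSOR for symmetrizable admissible triples with $\Omega=D_AD_B^{-1}$.*

*(1) If $\rho_A<2\sqrt2-2$ and $\nu>\rho_A/2$, the method converges.*

*(2) If $\nu>\rho_A/\sqrt3$, the method converges.*

*(3) If $0<\rho\le1$ and $\nu<\rho/2$, it fails to converge for some such triple with $\rho_A<\rho$.*

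*In particular, for $0<\rho\le2\sqrt2-2$, MSOR converges for all these triples with $\rho_A<\rho$ if and only if $\nu\ge\rho/2$.*

**Proof:** After diagonal scaling, $A$ and $C$ are symmetric with unit diagonal, and we may take $\theta_{ij}=\theta_{ji}$. Put $y_j=|x_j^*+e_j|-|x_j^*|$. For $i>j$ and $\theta=\theta_{ij}$, the terms of (3) are
$$f_i=\bar e_i+\nu\dot e_i,\qquad g_{ij}=\tfrac{1+\theta}2e_j^++\tfrac{1-\theta}2y_j,\qquad g_{ji}=\tfrac{1+\theta}2e_i+\tfrac{1-\theta}2y_i.$$
We use two sets of constants:
$$(p,\kappa,a,b)=\big(\sqrt2-1,\ \tfrac12,\ p^2,\ 2p\big)\ \text{ for (1)},\qquad (p,\kappa,a,b)=\big(\tfrac1{\sqrt3},\ \tfrac1{\sqrt3},\ \tfrac1{\sqrt3},\ \tfrac23\big)\ \text{ for (2)}.$$
For $e\in\ell^2(\mathbb Z)^n$, put $\tau_i=p\bar e_i+\dot e_i$. We claim that
$$|\mathcal E|\le2\kappa\|e_i\|\,\|e_j\|,\qquad\text{where }\ \mathcal E=\langle\tau_i,g_{ij}\rangle+\langle\tau_j,g_{ji}\rangle.\tag{12}$$

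Assume (12) for the moment. We have $\langle\tau_i,f_i\rangle=p\|\bar e_i\|^2+\nu\|\dot e_i\|^2$, and the symmetric matrix $|L_A+U_A|$ has spectral norm $\rho_A$. Therefore
$$\|e\|\,\|\Phi_\sigma(e)\|\ge\langle\tau,\Phi_\sigma(e)\rangle\ge\big(\min\{p,\nu\}-\kappa\rho_A\big)\|e\|^2.$$
The coefficient is positive under the hypotheses of (1) and (2), respectively. Lemma 2.1 then proves both statements. We prove (12) in four steps.

*Step 1: reduction to $\theta=0$.* Shift invariance gives
$$\langle\dot e_i,e_j^+\rangle+\langle\dot e_j,e_i\rangle=0,\qquad \langle\bar e_i,e_j^+\rangle=\langle\bar e_j,e_i\rangle.$$
For $\theta=1$ we get $\mathcal E=2p\langle\bar e_j,e_i\rangle$, and (12) follows from $p\le\kappa$. Since $\mathcal E$ is affine in $\theta$, it remains to treat $\theta=0$, where
$$2\mathcal E=\langle\tau_i,y_j\rangle+\langle\tau_j,y_i\rangle+2p\langle\bar e_j,e_i\rangle.\tag{13}$$

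*Step 2: constraints on $y$.* Each component satisfies
$$\|y\|\le\|e\|,\qquad\|\dot y\|\le\|\dot e\|,\qquad 2\langle\dot e,\bar y\rangle\le\|\dot e\|^2-\|\dot y\|^2.\tag{14}$$
The first two inequalities hold because the absolute value is 1-Lipschitz. For the third, put $x=x^*+e$ and $\Psi(x)=x|x|/2-|x^*|x$. Termwise,
$$2\dot e\bar y-\Psi(x^+)+\Psi(x)=\tfrac12\big(x^+|x|-x|x^+|\big)\le\tfrac12\big(|xx^+|-xx^+\big)=\dot e^2-\dot y^2.$$
The $\Psi$ terms telescope to zero when summed over $k$.

*Step 3: reduction to a scalar inequality.* Take Fourier transforms, normalized so that Parseval's identity holds and the shift is multiplication by $\exp(2\mathrm i\phi)$. Put
$$c=\cos\phi,\quad s=\sin\phi,\quad X=c^2,\quad Y=s^2,\quad T=pc+\mathrm is,\quad W=a+bY,\quad h=\frac{bsc}W.$$
Then $\bar e$, $\dot e$ and $\tau$ correspond to $\exp(\mathrm i\phi)\hat e$ multiplied by $c$, $\mathrm is$ and $T$, respectively. In particular,
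$$\langle\dot e,\bar y\rangle=\int sc\,\operatorname{Im}\big(\overline{\hat e}\,\hat y\big).$$
Put $u=\hat y_i+\mathrm ih\hat e_i$. Add $a$ times the first inequality of (14), squared, to $b$ times the third (for component $i$) or to $b$ times the square of the second (for component $j$). This gives
$$\int W|u|^2\le\int W(1+h^2)|\hat e_i|^2,\qquad \int W|\hat y_j|^2\le\int W|\hat e_j|^2.\tag{15}$$

With $V=2pc-\mathrm ih\overline T$, we have $\overline T\hat y_i+2pc\,\hat e_i=\overline Tu+V\hat e_i$. Hence (13) yields
$$4|\mathcal E|\le2\int\Big(|T||\hat e_i||\hat y_j|+|T||\hat e_j||u|+|V||\hat e_i||\hat e_j|\Big).$$
Apply $2\xi\xi'\le W^{-1}\xi^2+W\xi'^2$ to the first two products, and then use (15). With $\Delta=4\kappa W-W^2-|T|^2$, the result is
$$4|\mathcal E|\le4\kappa\big(\|e_i\|^2+\|e_j\|^2\big)-\int\frac{(\Delta-b^2XY)|\hat e_i|^2+\Delta|\hat e_j|^2-2W|V||\hat e_i||\hat e_j|}{W}.$$
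The integrand is nonnegative provided that
$$\Delta\ge b^2XY,\qquad \Delta(\Delta-b^2XY)\ge W^2|V|^2=X\big[(2pW-bY)^2+b^2p^2XY\big].\tag{16}$$
In that case $|\mathcal E|\le\kappa(\|e_i\|^2+\|e_j\|^2)$. The constraints (14) are homogeneous, so we may multiply $(e_i,y_i)$ by a positive number and divide $(e_j,y_j)$ by the same number. This leaves $\mathcal E$ unchanged, and optimizing over the number gives (12).

*Step 4: verification of (16).* For the first set of constants, $p^2+2p=1$. Hence $W=|T|^2=p^2X+Y$, and
$$\Delta=2pXW,\qquad \Delta-b^2XY=2p^3X,\qquad 2pW-bY=2p^3X.$$
Both sides of the second inequality in (16) equal $4p^4X^2W$.

For the second set, put $U=2Y/3\in[0,2/3]$, $\ell=2p-1>0$ and $Z=2/3+\ell U$. Then
$$\Delta=Z-U^2,\qquad \Delta-b^2XY=Z-\tfrac23U>0,\qquad 2pW-bY=Z,\qquad X=1-\tfrac32U.$$
The difference of the two sides of the second inequality in (16) is
$$(Z-U^2)\big(Z-\tfrac23U\big)-XZ^2-\tfrac29UX^2=\tfrac43\ell U^2+\tfrac16(3\ell-1)^2U^3\ge0.$$
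This proves (12), and with it statements (1) and (2).

*Proof of (3).* If $\nu\le0$, the scalar example in the proof of Theorem 3.1 applies. Let $0<\nu<\rho/2$ and $n\ge3$. Let $A$ be symmetric with unit diagonal, $a_{j+1,j}=r$, $a_{n1}=\pm r$, and no other entries below the diagonal. Then $\rho_A=2r$.

Let $B$ equal the identity, except that $b_{1n}=b_{n1}=a_{n1}$. Take $\Omega=I$ and $x^*<0$. The matrix $M-E=M-B$ has diagonal entries $\nu$, subdiagonal entries $r$, and corner entries $a_{n1}$ at $(n,1)$ and $-a_{n1}$ at $(1,n)$. For one sign of $a_{n1}$,
$$\det(M-E)=\nu^n+r^2\nu^{n-2}-r^n.$$
This is positive at $r=0$. At any fixed $r\in(\nu,\rho/2)$ it is negative for large $n$. So it vanishes for some $r<\rho/2$, and (9) gives a two-cycle. ■

**Remark 3.2.** For the LCP, take $B=I$, $\alpha_B=1$ and $\Omega=D_A$. Theorem 3.3(2) shows that MSOR converges for **every** symmetric $H_+$-matrix when $0<\alpha_A\le\sqrt3$. By contrast, the bound $2/(1+\rho_A)$ of Theorem 2.1 tends to $1$ as $\rho_A\to1$.

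## 4 Numerical Examples

We apply the theorems to the three test problems of [6, Section 4]. No new computations are reported.

Each problem is posed on an $N\times N$ grid with $\Omega=D_AD_B^{-1}$. The matrix $B$ is the block diagonal part of $A$, shifted by $0$ or by $4I$. All the triples are admissible.

- In Example 4.1 of [6], $A$ is the five-point Laplacian, and $\rho_A=\cos\frac\pi{N+1}$.
- In Example 4.2, the entries $-1$ are replaced by $-1.5$ below the diagonal and $-0.5$ above it. Scaling the row of grid point $(k,l)$ by $3^{-k-l}$ symmetrizes both matrices, and $\rho_A=\frac{\sqrt3}2\cos\frac\pi{N+1}$.
- In Example 4.3, $A$ is upper triangular, so $\rho_A=0$.

The table lists the optimal MSOR parameters found experimentally in [6].

| Example in [6] | Shift of $B$ | $(\alpha_A,\alpha_B)$ | $\nu$ | Convergence follows from |
|---|---|---|---|---|
| 4.1 | $0$ | $(1,\ 1.7)$ | $0.588$ | Theorem 3.3(2) |
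| 4.1 | $4I$ | $(1,\ 1.1)$ | $0.909$ | Theorem 3.3(2) |
| 4.2 | $0$ | $(0.8,\ 2.1)$ | $0.726$ | Theorem 3.3(2) |
| 4.2 | $4I$ | $(1.3,\ 1)$ | $0.769$ | Theorem 3.3(2) |
| 4.3 | $0$ | $(0.8,\ 2.1)$ | $0.726$ | Theorem 3.1 |
| 4.3 | $4I$ | $(0.5,\ 1.5)$ | $1.667$ | Theorem 3.1 |

At the grid sizes tabulated in [6], none of these pairs satisfies Theorem 2.1. Since $1/\sqrt3<0.578$, all six now give convergence for every grid size, right-hand side and initial vector. In the first four rows $\nu<\rho_A$ at those sizes, so Theorem 3.1 shows that no criterion based on $\rho_A$ alone, valid for all admissible triples, could cover them.

## 5 Conclusion

Under the matrix hypotheses of Theorem 2.1, condition (7) is the exact parameter domain of MAOR on the class $\mathcal C(\rho,\mathcal T)$. For $\rho<1$, formula (10) is the exact worst-case convergence factor in that domain.

For symmetrizable problems with $\Omega=D_AD_B^{-1}$, the MSOR threshold for $\nu$ falls from $\rho$ to exactly $\rho/2$ when $\rho\le2\sqrt2-2$. For larger $\rho$ we have shown only that it lies between $\rho/2$ and $\rho/\sqrt3$. We have not treated triples with some $t_j<1$ or $\theta_{ij}<0$, some of which are covered by the sufficient conditions of [5].
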